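# Super resolution of each source is uniformly stable down to the critical separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $2n+1$ lowest trigonometric moments distinguish all complex measures with $q$-separated nodes on the circle if and only if $q>1/(n+1)$. At this threshold the underlying Vandermonde matrices have unbounded condition number, and known stability estimates deteriorate or do not apply. We show that no deterioration occurs if the error is measured source by source. For every $q>1/(n+1)$, weights and weighted positions depend Lipschitz continuously on the normalized moments, with an absolute constant. In Gaussian noise of variance $\sigma^2$, the corresponding minimax error has order $\sigma\sqrt{\log n/n}$, again with absolute constants. If the smallest weight exceeds the known noise level by logarithmic factors, polynomially many convex programs attain both bounds. The proofs rest on a completion of the node set that makes its nodal polynomial comparable to a Herglotz function.

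## 1 Introduction and known results

For $m,n\in\mathbb N$, nodes $t_j\in\mathbb R/\mathbb Z$ and weights $a_j\in\mathbb C\setminus\{0\}$, consider the measure, its moments, and the Vandermonde matrix

$$\mu=\sum_{j=1}^m a_j\delta_{t_j},\qquad \hat\mu=\Big(\sum_{j=1}^m a_j\mathrm e^{2\pi\mathrm ikt_j}\Big)_{|k|\le n},\qquad A=\big(\mathrm e^{2\pi\mathrm ikt_j}\big)_{j=1,\dots,m;\ k=0,\dots,n}.$$

Let $\mathcal M(q)$ consist of zero and of all such measures whose nodes have mutual wrap-around distance at least $q$. Sparse super resolution asks for $\mu\in\mathcal M(q)$ given a perturbation of $\hat\mu$. This is impossible for $q\le1/(n+1)$, since $n+1$ equispaced nodes with equal weights can be rotated without changing $\hat\mu$. For $q>1/(n+1)$ we have $m\le n$, and Prony's method recovers $\mu$ from exact data.

Stability is usually studied through the factorization $A^*\operatorname{diag}(a)A$ of the Toeplitz matrix of moments. Extremal functions [11, 1], in the form [5, Thm. 3.2], give

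$$\operatorname{cond}A\le\sqrt{\frac{n+1/q}{n+2-1/q}}.$$

Moitra [11] deduced polynomial noise amplification for $n>1/q+1$ and proved exponential amplification for $n<(1-\varepsilon)/q$. At the critical separation $(n+1)q=1$, the displayed bound equals $\sqrt{2n+1}$. Kunis and Rolfes [10] showed that some loss is real by exhibiting critically separated nodes with $\operatorname{cond}A\ge c\log n$.

Estimates of optimal order in $n$ are known at a distance from the threshold. Lipschitz bounds were proved by Diederichs [5] for $q\ge3/(n+1)$ and by Hockmann and Kunis [7] for $q\ge2\kappa/n$ with fixed $\kappa>1$. Fannjiang, Li and Liao [6] obtained optimal errors for each source with an efficient algorithm when $q\ge4/(n+1)$. Ingham inequalities with weakened gap conditions [2, 9] allow any fixed relative margin above the threshold, with constants depending on that margin.

Here we remove the margin altogether. Let $q>1/(n+1)$, $\mu,\nu\in\mathcal M(q)$ and $\|\hat\mu-\hat\nu\|_2\le\delta\sqrt n$. Theorem 2.3 shows that every source of $\mu$ with $|a_j|>C\delta$ has a partner $(t_j',a_j')$ in $\nu$ with

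$$|a_j-a_j'|\le C\delta,\qquad \min_{r\in\mathbb Z}|t_j-t_j'+r|\le\frac{C\delta}{n|a_j|},$$

where $C$ is an absolute constant. The noise amplification per source therefore stays bounded until uniqueness itself fails. Theorem 3.2 establishes the same dichotomy for Gaussian noise. Theorem 4.3 gives a reconstruction method under a lower bound on the weights.

The closest precedent concerns the linear problem. Ingham [8] proved

$$|a_j|\le2\int_{-1/2}^{1/2}\Big|\sum_ka_k\mathrm e^{2\pi\mathrm i\lambda_kt}\Big|\,\mathrm dt\qquad\text{if }\lambda_{k+1}-\lambda_k\ge1,$$

which can be shown by interlacing the frequencies with the integers. This does not cover a difference of two separated measures, whose nodes may collide. Lemma 2.2 takes the place of the interlacing. Completing a sequence to the critical density is a familiar device, see e.g. [12]. The point here is to do it with bounds that require no surplus of density.

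## 2 Setup and main result

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\asymp$ denotes two-sided bounds with such constants. Put $N=2n+2$ and rescale the nodes to $x_j=Nt_j\in X=\mathbb R/N\mathbb Z$. The critical separation becomes $2$. We write $|x|_N=\operatorname{dist}(x,N\mathbb Z)$ and $\langle x\rangle=1+|x|_N$.

Errors are measured in the localized Wasserstein metric

$$d(\mu,\nu)=\sup\Big\{\Big|\int\varphi\,\mathrm d(\mu-\nu)\Big|:\ \varphi\colon X\to\mathbb R\text{ is 1-Lipschitz and vanishes outside an arc of length }2\Big\}.$$

This metric controls each source. If $\mu,\nu\in\mathcal M(\frac1{n+1})$, $d(\mu,\nu)\le\delta$ and $|a_j|>2\delta$, then $\nu$ has a node $x'$ with weight $a'$ such that

$$|x_j-x'|_N\le\delta/|a_j|,\qquad |a_j-a'|\le2\delta.$$

Indeed, testing with $h=(1-|\cdot-x_j|_N)_+$ shows that $\nu$ has a node $x'$, necessarily unique, with $\Delta=|x_j-x'|_N<1$. The test functions $\min\{h,|\cdot-x'|_N\}$ and $\min\{h,1-\Delta\}$ then give the two bounds.

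Let $\zeta(z)=\mathrm e^{2\pi\mathrm iz/N}$, and let $\mathcal T$ be the space of trigonometric polynomials $f=\sum_{|k|\le n}c_k\zeta^k$. For $v\in\mathbb C^{2n+1}$ put $[f,v]=\sum_kc_kv_k$, so that $[f,\hat\mu]=\int f\,\mathrm d\mu$. We sample functions on the line $\operatorname{Im}z=1$ and write $f_\ell=f(\ell+\mathrm i)$ for $\ell\in G=\frac12\mathbb Z/N\mathbb Z$. Discrete orthogonality gives

$$[f,v]=\sum_{\ell\in G}f_\ell\check v_\ell,\qquad \check v_\ell=\frac1{2N}\sum_{|k|\le n}v_k\,\zeta(\ell+\mathrm i)^{-k},\qquad \|\check v\|_2\le\frac{C\|v\|_2}{\sqrt N}.\tag{1}$$

Let $\mathcal F$ be the set of all $f\in\mathcal T$ with the following two properties:

$$|f_\ell|\le\sum_{s\in G}\frac{p_s}{\langle\ell-s\rangle}\quad\text{for all }\ell\in G,\text{ with some }p_s\ge0,\ \sum_sp_s\le1,\tag{F1}$$

$$\sum_{\ell\in G}|f_{\ell+2}-f_\ell|\le1.\tag{F2}$$

Property (F1) suffices for deterministic noise, while (F2) yields the sharp rate for Gaussian noise. For $v\in\mathbb C^{2n+1}$ and $u\in\mathbb C^G$ we set

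$$\|v\|_{\mathcal F}=\sup_{f\in\mathcal F}|[f,v]|,\qquad |u|_*=\max_{s\in G}\sum_{\ell\in G}\frac{|u_\ell|}{\langle\ell-s\rangle}.$$

Finally, let

$$S(z)=\frac N\pi\sin\frac{\pi z}N,\qquad \kappa(z)=\frac{S'(z)}{S(z)}=\frac\pi N\cot\frac{\pi z}N,$$

and let $L$ be a holomorphic logarithm of $S$ in the upper half-plane. Then $L'=\kappa$ and $\kappa'=-S^{-2}$. For real $x$ we have $|S(x+\mathrm i)|\asymp\langle x\rangle$ and $|\kappa(x+\mathrm i)|\le C/\langle x\rangle$.

The first lemma collects elementary facts, and the second contains the main construction.

**Lemma 2.1**

(a) *Every $f\in\mathcal F$ satisfies $\sum|f_\ell|^2\le C$, $\sum|f_\ell|\le C\log N$ and $\sum|f_\ell u_\ell|\le|u|_*$. Moreover,*
$$\|v\|_{\mathcal F}\le|\check v|_*\le C\|v\|_2/\sqrt N.$$

(b) *For $f\in\mathcal T$, $x\in\mathbb R$ and $r=0,1,2$, we have $|f^{(r)}(x)|\le C\sum_\ell|f_\ell|\langle x-\ell\rangle^{-2}$.*

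(c) *If $f\in\mathcal F$ vanishes at $x_0\in\mathbb R$, then $f\,\kappa(\cdot-x_0)\in C\mathcal F$.*

(d) *Let $f=b\prod_wS(\cdot-w)$ with real $w$, at most three of which lie in any half-open arc of length one. Then for real $x$,*
$$|f(x)|\ge c\,|f(x+\mathrm i)|\prod_w\min\{1,|x-w|_N\}.$$

*Proof.* Part (a) follows from (F1), (1), the inequalities of Minkowski and Cauchy–Schwarz, and the bounds $\sum\langle\ell\rangle^{-2}\le C$ and $\sum\langle\ell\rangle^{-1}\le C\log N$.

For (b), fix a smooth $\psi$ supported in $(-1,1)$ with $\psi=1$ on $[-\frac12,\frac12]$, and put $V=\frac1{2N}\sum_k\psi(k/N)\zeta^k$. Then $f(x)=\sum_\ell f_\ell V(x-\ell-\mathrm i)$. By Poisson summation, $V^{(r)}(\cdot-\mathrm i)$ is the $N$-periodization of a Schwartz function independent of $N$. It is therefore bounded by $C\langle\cdot\rangle^{-2}$.

In (c), the product belongs to $\mathcal T$ and its samples are bounded by $C|f_\ell|/\langle\ell-x_0\rangle$. This gives (F1) up to a constant. By Cauchy–Schwarz the samples have bounded $\ell^1$ norm, which gives (F2).

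For (d), note that $|S(x+\mathrm i)|^2=S(x)^2+|S(\mathrm i)|^2\le S(x)^2(1+C|x|_N^{-2})$. Multiply these inequalities. The points $w$ with $|x-w|_N\ge1$ contribute a bounded factor, and only boundedly many others occur. □

**Lemma 2.2** *Let $\Lambda$ be a multiset of fewer than $N$ points in $X$, with at most two points in each half-open arc of length $2$. Let $x_0\in\Lambda$, and let $\Lambda'$ be $\Lambda$ with one copy of $x_0$ removed. Then there are a constant $b$ and a set $\Gamma'\subset X\setminus\{x_0\}$ such that $\Gamma'\cup\{x_0\}$ is 1-separated and*

$$f(z)=b\prod_{\lambda\in\Lambda'}S(z-\lambda)\prod_{\gamma\in\Gamma'}S(z-\gamma)$$

*belongs to $\mathcal F$ and satisfies $|f(x+\mathrm i)|\ge c$ for $|x-x_0|_N\le1$.*

*Proof.* All estimates below hold for every translate of the grid $G$, so we may assume $x_0=0$.

*Step 1: completing the nodes.* The function $\rho(x)=\frac12\#(\Lambda\cap[x-1,x+1))$ takes values in $[0,1]$ and has integral $\#\Lambda$ over a period. Hence

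$$H(x)=\int_0^x(1-\rho(s))\,\mathrm ds$$

is nondecreasing and 1-Lipschitz, and $H(x+N)=H(x)+K$ with the integer $K=N-\#\Lambda\ge1$. Choose real numbers $\gamma_k$, $k\in\mathbb Z$, with

$$H(\gamma_k)=k,\qquad\gamma_0=0,\qquad\gamma_{k+K}=\gamma_k+N.$$

They satisfy $\gamma_{k+1}-\gamma_k\ge1$. Put $\Gamma=\{\gamma_0,\dots,\gamma_{K-1}\}$, $\Gamma'=\Gamma\setminus\{0\}$ and

$$F(z)=b\prod_{\lambda\in\Lambda}S(z-\lambda)\prod_{\gamma\in\Gamma}S(z-\gamma),\qquad f=F/S^2.$$

The function $f$ has the stated form. It consists of $N-2=2n$ sine factors, so $f\in\mathcal T$.

*Step 2: a Herglotz function.* The sawtooth defined by $\xi=H-k$ on $[\gamma_k,\gamma_{k+1})$ is $N$-periodic with values in $[0,1]$. For $\operatorname{Im}z>0$ let

$$R(z)=b'\exp\int_0^N\xi(s)\kappa(s-z)\,\mathrm ds,$$

where $b'>0$ is chosen such that $|R(\mathrm i)|=1$. Since $\operatorname{Im}\kappa(s-z)=\sum_{k\in\mathbb Z}\operatorname{Im}z/|s+kN-z|^2$, we have

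$$\theta(z):=\arg R(z)=\int_{\mathbb R}\frac{\xi(s)\operatorname{Im}z}{|s-z|^2}\,\mathrm ds.$$

Moreover, $\xi\ge\frac12$ on $[\gamma_k-\frac12,\gamma_k)$ and $\xi\le\frac12$ on $[\gamma_k,\gamma_k+\frac12)$. Thus $0<\theta<\pi$, and $R$ maps the upper half-plane into itself. For $z=x+\mathrm i$, the same two bounds on $\xi$ and the Schwarz–Pick lemma give, respectively,

$$\sum_{\gamma\in\Gamma}\langle x-\gamma\rangle^{-2}\le C\min\{\theta(z),\pi-\theta(z)\}\le C\sin\theta(z),\qquad \Big|\frac{R'(z)}{R(z)}\Big|\le\sin\theta(z).\tag{2}$$

*Step 3: comparing $F$ and $R$.* Write $\mathsf Ah(z)=\frac12\int_{-1}^1h(z+s)\,\mathrm ds$. On $X$ we have $\mathrm d\xi=(1-\rho)\,\mathrm ds-\sum_{\gamma\in\Gamma}\delta_\gamma$. Integration by parts and $\int_0^N\kappa(s-z)\,\mathrm ds=\mathrm i\pi$ yield

$$\frac{R'(z)}{R(z)}=\int_X\kappa(s-z)\,\mathrm d\xi(s)=\mathrm i\pi+\sum_{\lambda\in\Lambda}\mathsf A\kappa(z-\lambda)+\sum_{\gamma\in\Gamma}\kappa(z-\gamma).\tag{3}$$

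Consequently, $\mathrm e^{\mathrm i\pi z}F(z)/R(z)$ is a constant multiple of $\exp\sum_\lambda(L-\mathsf AL)(z-\lambda)$. The average is symmetric and $L''=-S^{-2}$, so $|(L-\mathsf AL)(x+\mathrm i)|\le C\langle x\rangle^{-2}$. The sum over $\lambda$ is therefore bounded, and a suitable choice of $b$ gives

$$|F(x+\mathrm i)|\asymp|R(x+\mathrm i)|,\qquad x\in\mathbb R.\tag{4}$$

By (2), $\log|R(\cdot+\mathrm i)|$ is 1-Lipschitz. Hence $|f(x+\mathrm i)|\ge c$ for $|x|\le1$.

Integrating $F'/F$ from $z-1$ to $z+1$ and using (3), we also find

$$\frac{F(z+1)}{F(z-1)}=\exp\Big(2\frac{R'(z)}{R(z)}+2\sum_{\gamma\in\Gamma}(\mathsf A\kappa-\kappa)(z-\gamma)\Big).$$

Since $|(\mathsf A\kappa-\kappa)(x+\mathrm i)|\le C\langle x\rangle^{-2}$, (2) bounds the exponent by $C\sin\theta(z)$ on $\operatorname{Im}z=1$. Together with (4), this shows

$$|F(z+1)-F(z-1)|\le C|R(z)|\sin\theta(z)=C\operatorname{Im}R(z),\qquad\operatorname{Im}z=1.\tag{5}$$

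*Step 4: the bounds (F1) and (F2).* We have $\kappa(s-z)=\frac{\mathrm i\pi}N\frac{\zeta(s)+\zeta(z)}{\zeta(s)-\zeta(z)}$. Thus $R$ is a holomorphic function of $\zeta$ in the unit disk with positive imaginary part. By Herglotz's theorem,

$$R(z)=b''+\int_X\kappa(s-z)\,\mathrm d\omega(s)$$

with $b''\in\mathbb R$ and a positive measure $\omega$. In particular,

$$\operatorname{Im}R(x+\mathrm i)\asymp\int\frac{\mathrm d\omega(s)}{\langle x-s\rangle^2},\qquad\int\frac{\mathrm d\omega(s)}{\langle s\rangle^2}\le C|R(\mathrm i)|=C.\tag{6}$$

We use the relations

$$\kappa(s-z)-\kappa(s-\mathrm i)=\frac{S(z-\mathrm i)}{S(s-z)S(s-\mathrm i)},\qquad\frac1{\langle x\rangle\langle x-s\rangle}\le\frac1{\langle s\rangle}\Big(\frac1{\langle x\rangle}+\frac1{\langle x-s\rangle}\Big).\tag{7}$$

With (4) and $|R(z)|\le1+|R(z)-R(\mathrm i)|$, they give

$$|f(x+\mathrm i)|\le\frac C{\langle x\rangle^2}+C\int\frac{\mathrm d\omega(s)}{\langle x\rangle\langle x-s\rangle\langle s\rangle}\le\frac C{\langle x\rangle}+C\int\frac1{\langle x-s\rangle}\frac{\mathrm d\omega(s)}{\langle s\rangle^2}.$$

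By (6), rounding $0$ and $s$ to the grid proves (F1) up to a constant factor.

Next, (5) and $|(S^{-2})'(x+\mathrm i)|\le C\langle x\rangle^{-3}$ imply, for $z=x+\mathrm i$,

$$|f(z+1)-f(z-1)|\le C\frac{\operatorname{Im}R(z)}{\langle x\rangle^2}+C\frac{|f(z-1)|}{\langle x\rangle}.$$

Sum over $x$ in the grid. The first term has bounded sum by (6), since (7) yields $\sum_x\langle x\rangle^{-2}\langle x-s\rangle^{-2}\le C\langle s\rangle^{-2}$. The second has bounded sum by (F1) and Cauchy–Schwarz. Dividing $f$ by an absolute constant completes the proof. □

**Theorem 2.3** *There is an absolute constant $C$ with the following property. If $n\ge1$, $\mu,\nu\in\mathcal M(\frac1{n+1})$, and at least one of the two measures has at most $n$ nodes, then*

$$d(\mu,\nu)\le C\|\hat\mu-\hat\nu\|_{\mathcal F}\qquad\text{and}\qquad d(\mu,\nu)\le\frac C{\sqrt n}\|\hat\mu-\hat\nu\|_2.$$

*In particular, these bounds hold on $\mathcal M(q)$ for every $q>1/(n+1)$, that is, whenever the moment map is injective on $\mathcal M(q)$.*

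*Proof.* The union $\Lambda$ of the two supports has at most $2n+1<N$ points and satisfies the assumptions of Lemma 2.2. Write $\mu-\nu=\sum_{x\in\Lambda}b_x\delta_x$ and $E=\|\hat\mu-\hat\nu\|_{\mathcal F}$. Each point of $\Lambda$ has at most one other point at distance less than $1$. Thus $\Lambda$ splits into isolated points and close pairs.

Fix $x\in\Lambda$ and take $f$ from Lemma 2.2 with $x_0=x$. Then $|b_xf(x)|=|[f,\hat\mu-\hat\nu]|\le E$. Lemma 2.1(d) gives $|b_x|\le CE$ for an isolated point. For a pair $\{x,x'\}$, applied at both points, it gives

$$|x-x'|_N\,(|b_x|+|b_{x'}|)\le CE.$$

In the case of a pair, also consider $g=f\,\kappa(\cdot-x')$, which vanishes on $\Lambda\setminus\{x,x'\}$. Lemma 2.1(c) and (b) show that $g\in C\mathcal F$ and $|g'|\le C$ on $\mathbb R$. Part (d), applied to $f/S(\cdot-x')$, shows $|g(x)|\ge c$. Hence

$$c\,|b_x+b_{x'}|\le|b_xg(x)+b_{x'}g(x')|+C|b_{x'}|\,|x-x'|_N\le CE.$$

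A test function $\varphi$ in the definition of $d$ satisfies $|\varphi|\le1$ and is nonzero at no more than two points of $\Lambda$. An isolated point contributes at most $|b_x|$ to the integral. A pair contributes at most $|b_x+b_{x'}|+|b_{x'}||x-x'|_N$. This proves the first bound, and Lemma 2.1(a) gives the second. □

**Remark 2.4** A single source shows that the factor $n^{-1/2}$ is optimal. Also, the maximum over the sources cannot be replaced by an $\ell^p$ norm with $p<\infty$. On $X$, take $\mu=\sum_{j=1}^n\delta_{2j}$ and $\nu=\sum_{j=1}^n\delta_{2j+1}$. Since $\mu+\delta_0$ and $\nu+\delta_1$ have equal moments, $\|\hat\mu-\hat\nu\|_2\le2\sqrt N$, although all $n$ sources have moved by a unit distance. A slight stretching makes the separation strictly larger than critical.

## 3 Gaussian noise

Now let the data be $y=\hat\mu+v$, where the $v_k$ are independent circular complex Gaussian variables with $\mathbb E|v_k|^2=\sigma^2$. The Euclidean bound in Theorem 2.3 only gives an error of order $\sigma$. The bound in terms of $\mathcal F$ is much stronger.

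**Lemma 3.1** *We have*

$$\mathbb E\|v\|_{\mathcal F}\le C\sigma\sqrt{\frac{\log N}N},\qquad\mathbb E|\check v|_*\le C\sigma\frac{\log N}{\sqrt N}.$$

*With probability at least $1-1/N$, both bounds also hold without the expectations.*

*Proof.* We use Gaussian concentration [3, Thms. 5.5 and 5.6]: if $Z$ is a $B$-Lipschitz function of a standard Gaussian vector, then $Z-\mathbb EZ$ is subgaussian with variance factor $B^2$. In particular, $2N$ such functions satisfy $\mathbb E\max_sZ_s\le\max_s\mathbb EZ_s+CB\sqrt{\log N}$.

It suffices to treat each of the four residue classes of $G$ modulo $2$ separately. Enumerate one class as $\ell_r=\ell_0+2r$, $0\le r\le n$. By (1) we may write $\check v_{\ell_r}=C\sigma N^{-1/2}W_r$, where $W$ is the image of a standard complex Gaussian vector under a linear contraction. For $f\in\mathcal F$ put $g_r=f_{\ell_r}$, and set $g_r=W_r=0$ for $r>n$. Then $g$ has total variation at most $2$ on $\mathbb N_0$.

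Put $D=\log N$ and choose $J\ge0$ with $2^J\le D<2^{J+1}$. Expand $g$ in the orthonormal Haar basis. It consists of the Haar functions on dyadic intervals of length $2^j$, $1\le j\le J$, and of the normalized indicators of the dyadic intervals of length $2^J$.

Fix one of these $J+1$ families, with intervals $I$ of length $2^j$. Let $g_I$ and $W_I$ denote the coefficients of $g$ and $W$, and put $b_s(I)=\sum_{r\in I,\,r\le n}\langle\ell_r-s\rangle^{-1}$. Then

$$|g_I|\le2^{-j/2}\sum_sp_sb_s(I),\qquad\sum_Ib_s(I)\le CD,\qquad\sum_Ib_s(I)^2\le C(1+j)^2.$$

For the last bound, note that for each $k\ge0$ only boundedly many sets $\{\ell_r:r\in I,\ r\le n\}$ have distance in $[k2^j,(k+1)2^j)$ from $s$. They satisfy $b_s(I)\le C(1+j)$ if $k=0$ and $b_s(I)\le1/k$ otherwise.

For $\tau\ge0$ let $Z_s=\sum_Ib_s(I)(|W_I|-\tau)_+$. Since $\mathbb P(|W_I|>t)\le\mathrm e^{-t^2}$, we have $\mathbb EZ_s\le CD\mathrm e^{-\tau^2}$. Moreover, $Z_s$ is a $C(1+j)$-Lipschitz function of the underlying Gaussian vector. Thus

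$$\mathbb E\max_sZ_s\le CD\mathrm e^{-\tau^2}+C(1+j)\sqrt D.\tag{8}$$

On the other hand, every $f\in\mathcal F$ satisfies

$$\sum_I|g_IW_I|\le\tau\sum_I|g_I|+2^{-j/2}\max_sZ_s.$$

For the indicators take $\tau=0$. By (8), they contribute at most $C\sqrt D$ to $\mathbb E\sup_f|\sum_rg_rW_r|$.

For the Haar functions, $|g_I|$ is at most $2^{j/2}$ times the variation of $g$ within $I$, so $\sum_I|g_I|\le2\cdot2^{j/2}$. Take $\tau^2=\log(2^{-j}D)\le J+1-j$. These families contribute at most

$$C\sum_{j=1}^J\Big(2^{j/2}\sqrt{J+1-j}+2^{-j/2}(1+j)\sqrt D\Big)\le C\sqrt D.$$

This proves the first bound. The second follows from (8) for the standard basis, that is, with $j=0$ and $\tau=0$. By Lemma 2.1(a), both $\|v\|_{\mathcal F}$ and $|\check v|_*$ are $C\sigma N^{-1/2}$-Lipschitz functions of $v/\sigma$. Concentration gives the last assertion. □

**Theorem 3.2** *There are absolute constants $c,C>0$ such that for all $n\ge1$, $\sigma>0$ and $q>1/(n+1)$,*

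$$c\,\sigma\sqrt{\frac{\log N}N}\le\inf_{\tilde\mu}\sup_{\mu\in\mathcal M(q)}\mathbb E\,d(\tilde\mu(y),\mu)\le C\sigma\sqrt{\frac{\log N}N},$$

*where $N=2n+2$ and the infimum runs over all estimators. For $q\le1/(n+1)$, the minimax error is infinite.*

*Proof.* Choose $\tilde\mu\in\mathcal M(q)$ minimizing $\nu\mapsto\|y-\hat\nu\|_{\mathcal F}$ up to $\sigma/\sqrt N$. A countable dense subset makes this choice measurable. Theorem 2.3 gives $d(\tilde\mu,\mu)\le C(2\|v\|_{\mathcal F}+\sigma/\sqrt N)$, and Lemma 3.1 yields the upper bound.

For the lower bound, consider the $N$ measures $\pm a\delta_x$ with $x\in2\mathbb Z/N\mathbb Z$ and $a=\frac\sigma4\sqrt{\log N/N}$. Their mutual distances are at least $a$. The Kullback–Leibler divergences of the corresponding data are at most $4a^2N/\sigma^2=\frac14\log N$. Fano's inequality [13, Lemma 3] bounds the minimax error from below by

$$\frac a2\Big(1-\frac{\frac14\log N+\log2}{\log N}\Big)\ge\frac a8.$$

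Finally, for $q\le1/(n+1)$, the measures $a\sum_{j=0}^n\delta_{2j}$ and $a\sum_{j=0}^n\delta_{2j+1}$ belong to $\mathcal M(q)$. They have equal moments and distance at least $a$, for every $a>0$. □

## 4 Reconstruction by convex programs

The estimator above involves a nonconvex minimization. We replace it by a reweighted Prony method followed by Newton steps. Reweighting the Prony equations is a classical idea, cf. [4]. In the version used here, the new weight is the pointwise envelope of all polynomials compatible with the data. This leads to a global contraction that does not involve $\operatorname{cond}A$.

In this section, $\mu\in\mathcal M(\frac1{n+1})$ has $1\le m\le n$ nodes $x_j\in X$. We write $a_{\min}=\min_j|a_j|$ and $y=\hat\mu+v$.

**Lemma 4.1** *Let $\tilde x_j$ be real with $|\tilde x_j-x_j|_N\le1/(4\log N)$ for all $j$. Then there are $f_j,g_j\in C\mathcal F$ with*

$$f_j(\tilde x_k)=g_j'(\tilde x_k)=0,\qquad f_j'(\tilde x_k)=g_j(\tilde x_k)=\delta_{jk},\qquad j,k=1,\dots,m.\tag{9}$$

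*Proof.* Apply Lemma 2.2 at $x_j$ to the multiset containing each node twice. In the resulting product $f$, replace every $x_k$ by $\tilde x_k$ and leave $\Gamma'$ unchanged. This gives a polynomial $\tilde f=f\mathrm e^h$, where $h$ is a sum of terms $L(\cdot-\tilde x_k)-L(\cdot-x_k)$. On the line $z=x+\mathrm i$,

$$|h|\le\frac C{\log N}\sum_k\langle x-x_k\rangle^{-1}\le C,\qquad|h'|\le\frac C{\log N}\sum_k\langle x-x_k\rangle^{-2}\le\frac C{\log N}.$$

Since $\sum|f_\ell|\le C\log N$, it follows that $\tilde f\in C\mathcal F$. We also have $|\tilde f(\tilde x_j+\mathrm i)|\ge c$.

The zero $\tilde x_j$ is simple, and all other zeros have distance at least $3/4$ from it. Lemma 2.1(d), applied to $\tilde f/S(\cdot-\tilde x_j)$, gives $|\tilde f'(\tilde x_j)|\ge c$. Now put

$$f_j=\tilde f/\tilde f'(\tilde x_j),\qquad g=f_j\,\kappa(\cdot-\tilde x_j),\qquad g_j=g-g'(\tilde x_j)f_j,$$

and use Lemma 2.1(b) and (c). □

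The method takes $y$ and a number $\eta>0$ as input. For $1\le k\le n$ and $w\in[0,\infty)^G$, let $\mathcal K_k(w)$ be the set of all $P\in\operatorname{span}\{1,\zeta,\dots,\zeta^k\}$ with $|P_\ell|\le w_\ell$ on $G$ for which some $u\in\mathbb C^G$ with $|u|_*\le\eta$ satisfies

$$[PQ,y]=\sum_{\ell\in G}Q_\ell w_\ell u_\ell\qquad\text{for all }Q\in\operatorname{span}\{\zeta^{-n},\dots,\zeta^{n-k}\}.$$

This set is convex, compact and invariant under multiplication by unimodular constants.

**Stage 1.** For $k=1,\dots,n$, start with $w\equiv1$ and perform $T=\lceil N\log N\rceil$ times the simultaneous update

$$w_\ell\leftarrow\max\{\operatorname{Re}P_\ell:P\in\mathcal K_k(w)\},\qquad\ell\in G.$$

Stop at the first $k$ for which the final weight satisfies $\max_\ell w_\ell\ge\frac12$. Choose $P\in\mathcal K_k(w)$ maximizing $\operatorname{Re}P(\mathrm i)$, and let $\tilde x_j$ be the real parts of its zeros modulo $N$.

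**Stage 2.** Repeat the following $N$ times. Find polynomials $f_j,g_j$ satisfying (9), each in the smallest possible multiple of $\mathcal F$. Then update, for all $j$,

$$\tilde a_j\leftarrow[g_j,y],\qquad\tilde x_j\leftarrow\tilde x_j+\operatorname{Re}\frac{[f_j,y]}{[g_j,y]}.$$

Altogether, the method solves $O(N^3\log N)$ second order cone programs with $O(N)$ variables and constraints, and finds the roots of one polynomial. We treat these operations as exact.

**Lemma 4.2** *If $|\check v|_*\le\eta\le c\,a_{\min}/\log N$ with a sufficiently small absolute constant $c$, then Stage 1 stops at $k=m$. After relabelling, $|\tilde x_j-x_j|_N\le C\eta/|a_j|$ for all $j$.*

*Proof.* Let $P^*=\prod_j(\zeta-\zeta(x_j))$ and $k\le m$. For a weight $w$, let $\alpha$ and $\beta$ be the minimum and maximum of $w_\ell/|P^*_\ell|$ over $G$. Denote their values after one update by $\alpha'$ and $\beta'$.

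Every $P\in\mathcal K_k(w)$ has a partial fraction expansion

$$r(z):=\frac{P(z)}{P^*(z)}=r_0+\sum_{j=1}^m\varepsilon_j\kappa(z-x_j).$$

Take $f_j$ from Lemma 4.1 for the true nodes. Then $Q=f_j/P^*$ is admissible in the definition of $\mathcal K_k(w)$, and $[PQ,\hat\mu]=a_j\varepsilon_j$. By (1) and Lemma 2.1(a),

$$|a_j\varepsilon_j|\le|[PQ,y]|+|[PQ,v]|\le\beta\sum_\ell|(f_j)_\ell|\,(|u_\ell|+|\check v_\ell|)\le C\beta\eta.\tag{10}$$

For small $c$, it follows that

$$|r(x+\mathrm i)-r_0|\le C\beta\eta\,\frac{\log N}{a_{\min}}\le\frac\beta8,\qquad x\in\mathbb R.\tag{11}$$

Each factor of $P^*$ has modulus in $[2/N,2]$ on $\operatorname{Im}z=1$. Therefore $\max|P^*_\ell|/\min|P^*_\ell|\le N^n$, and our choice of $T$ ensures $4^{-T}N^n<\frac12$.

Suppose first that $k<m$. As $\operatorname{Im}z\to-\infty$, we have $r(z)\to0$ and $\kappa(z)\to\mathrm i\pi/N$. Hence $|r_0|\le\frac\pi N\sum|\varepsilon_j|\le\beta/8$ by (10), and (11) gives $\beta'\le\beta/4$. After $T$ updates, $\max w_\ell\le4^{-T}N^n<\frac12$, so the method does not stop.

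Now let $k=m$, where initially $\alpha>0$. The choice $u_\ell=\alpha P^*_\ell\check v_\ell/w_\ell$ shows that $\alpha P^*\in\mathcal K_m(w)$, so $\alpha'\ge\alpha$. Since the initial value is $\alpha=1/\max|P^*_\ell|$, we always have $\max w_\ell\ge1$, and the method stops.

Evaluating (11) at a grid point where $w_\ell=\alpha|P^*_\ell|$ yields $|r_0|\le\alpha+\beta/8$. A second use of (11) gives the contraction

$$\frac{\beta'}{\alpha'}\le1+\frac14\,\frac\beta\alpha.$$

Thus the final weight satisfies $\beta/\alpha\le\frac43+4^{-T}N^n\le2$. The selected polynomial has $|r(\mathrm i)|\ge\alpha$, so $|r_0|\ge3\beta/8$ by (11). Now (10) gives $|\varepsilon_j/r_0|\le C\eta/|a_j|\le\frac18$.

On the disk $|z-x_j|\le\frac12$ we may therefore write

$$(z-x_j)\frac{r(z)}{r_0}=(z-x_j)(1+h_j(z))+\frac{\varepsilon_j}{r_0},\qquad|h_j|\le C\eta\frac{\log N}{a_{\min}}\le\frac14,$$

with holomorphic $h_j$. By Rouché's theorem, $P$ has exactly one zero $z_j$ in this disk, and the identity shows $|z_j-x_j|\le\frac43|\varepsilon_j/r_0|$. The $m$ disks are disjoint modulo $N$, so they account for all zeros of $P$. □

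**Theorem 4.3** *There are absolute constants $c,C>0$ with the following property. Let $\mu\in\mathcal M(\frac1{n+1})$ have $1\le m\le n$ nodes, let $y=\hat\mu+v$, and assume $|\check v|_*\le\eta\le c\,a_{\min}/\log N$. Then the method returns exactly $m$ sources and, after relabelling,*

$$\mathrm{err}:=\max_j\big(|\tilde a_j-a_j|+|a_j|\,|\tilde x_j-x_j|_N\big)\le C\big(\|v\|_{\mathcal F}+2^{-N}\eta\big).$$

*In particular, with $\eta$ chosen from $n$ and the noise level alone:*

(a) *If $\|v\|_2\le\delta\sqrt N$ with $\delta>0$, and $a_{\min}\ge C\delta\log N$, then $\mathrm{err}\le C\delta$.*

(b) *If $v$ is Gaussian as in Section 3 and $a_{\min}\ge C\sigma\log^2N/\sqrt N$, then $\mathrm{err}\le C\sigma\sqrt{\log N/N}$ with probability at least $1-1/N$.*

*Proof.* Put $B=a_{\min}/\log N$ and $E=\|v\|_{\mathcal F}\le\eta$. Suppose that the current nodes satisfy $|a_k|\,|\tilde x_k-x_k|_N\le\Delta$ for all $k$, where $\Delta/B$ is below a small absolute constant. We represent $\tilde x_k$ by the real number closest to $x_k$.

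By Lemma 4.1, the polynomials found in Stage 2 lie in $C\mathcal F$. For $h\in\{f_j,g_j\}$, Lemma 2.1(a) and (b) give

$$\sum_k\sup_{|x-x_k|\le1/4}|h''(x)|\le C\log N.$$

Taylor expansion at the points $\tilde x_k$, together with (9) and $|a_k|\,|\tilde x_k-x_k|^2\le\Delta^2/a_{\min}$, now yields

$$\big|[g_j,y]-a_j\big|+\big|[f_j,y]-a_j(x_j-\tilde x_j)\big|\le C\Big(\frac{\Delta^2}B+E\Big).$$

In particular, $|[g_j,y]|\ge|a_j|/2$. After the update we thus have $\mathrm{err}\le C_1(\Delta^2/B+E)$ with an absolute constant $C_1$.

By Lemma 4.2 we may start with $\Delta_0=C_2\eta$, where $C_2\ge2C_1$ is absolute. For sufficiently small $c$, the preceding step applies to all $\Delta\le\Delta_0$ and gives $\mathrm{err}\le\Delta/2+C_1E\le\Delta_0$. After $N$ steps, $\mathrm{err}\le2C_1E+2^{-N}\Delta_0$.

Part (a) follows from Lemma 2.1(a) with $\eta$ a suitable multiple of $\delta$. Part (b) follows from Lemma 3.1 with $\eta$ a suitable multiple of $\sigma\log N/\sqrt N$. □

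**Remark 4.4** None of the three theorems restricts the largest weight, and Theorems 2.3 and 3.2 do not restrict the smallest one either. The lower bounds on $a_{\min}$ in Theorem 4.3(a) and (b) exceed the respective error levels by factors $\log N$ and $\log^{3/2}N$. We do not know whether an efficient method can avoid these factors at the critical separation.
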